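# Unions of Polytopes Are Hard to Learn with Queries under the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with membership queries when the examples are Gaussian and the learner may query any rational point. Assuming a pseudorandom generator with constant locality and polynomial stretch, we rule out polynomial-time algorithms, with any efficiently computable hypotheses, for the following tasks:

- Learning unions of polytopes under the standard Gaussian distribution.
- Learning unions of axis-parallel rectangles under a known Gaussian distribution with correlated coordinates.
- Agnostically learning a single polytope under the standard Gaussian distribution.
- Learning ReLU networks with two hidden layers under the standard Gaussian distribution.

Our main tool is a new construction of pseudorandom functions from an arbitrary local generator. Each function is a disjoint union of few sets, and each set is cut out by constraints that read a small fraction of the input. We embed these functions in Gaussian space through the largest coordinates of a Gaussian vector.

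## 1 Introduction

### 1.1 Motivation

Membership queries make some rich concept classes tractable when the examples come from a simple distribution. The best-known case is Jackson's polynomial-time algorithm for DNF formulas under the uniform distribution [Jac97].

Over real attributes, the counterpart of a literal is a halfspace, and the counterpart of a DNF formula is a union of polytopes. The standard distribution for such geometric classes is the Gaussian. Queries also gain a new use here, since binary search can locate a boundary to exponentially small error. This suggests the following question.

> Can unions of polytopes be learned in polynomial time with membership queries under the Gaussian distribution?

To our knowledge the question has been open, even for axis-parallel rectangles when the coordinates may be correlated. We answer it in the negative under a standard cryptographic assumption.

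### 1.2 Previous results

**Algorithms that use queries.** Jackson's theorem extends to product distributions with bounded biases [Jac97], and Heidari and Khardon [HK25] extend it to certain Bayesian networks. Following Baum [Bau91], Kwek and Pitt [KP98] learn one polytope in polynomial time under any distribution. They also learn unions of disjoint polytopes, in time polynomial in the inverse of the distance between them.

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ24] agnostically learn an intersection of $m$ halfspaces in $\mathbb R^d$ under the Gaussian distribution in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log(m)/\epsilon)}$. Their results show that queries circumvent Gaussian lower bounds for random examples, such as [DKR23]. Their own hardness results concern proper learners, and they leave lower bounds for improper query learners open.

**Hardness in the presence of queries.** Angluin and Kharitonov [AK95] showed, under cryptographic assumptions, that queries do not help to learn DNF formulas under arbitrary distributions. Their distributions are supported on signed messages. Kharitonov [Kha93] proved hardness under the uniform distribution for circuits of sufficiently large constant depth.

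**Hardness from local generators.** The work closest to ours is that of Daniely and Vardi [DV21]. They use local generators to prove hardness for many classes, including depth-three circuits under the uniform distribution and depth-three networks under the Gaussian. Their learners receive only random examples. Applebaum and Raykov [AR16] obtain functions that withstand queries, by assuming that Goldreich's generator is secure on all sufficiently good expanders.

**Neural networks.** Chen, Klivans and Meka [CKM21] learn ReLU networks with one hidden layer from queries in polynomial time under the Gaussian distribution. Daniely and Granot [DG23] handle two hidden layers under further conditions on the network. Chen, Gollakota, Klivans and Meka [CGKM22] prove hardness for two hidden layers from random examples. With queries, their hardness result needs a larger constant depth.

### 1.3 Our techniques and results

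Our results are conditional on the following assumption.

**Assumption A.** There are a constant $\rho>0$ and a pseudorandom generator from $q$ bits to $\lceil q^{1+\rho}\rceil$ bits, secure against polynomial-size circuits, in which each output bit depends on $O(1)$ seed bits.

This is the usual assumption of a polynomial-stretch generator in $\mathsf{NC}^0$; see [IKOS08, AK19, JLS21]. The leading candidate is based on Goldreich's function [Gol00]. We need no property of the generator's predicates or of its hypergraph.

Below, the *size* $S$ bounds the dimension and the number of polytopes, facets or neurons. Section 2 gives precise definitions. Our main result is the following.

**Theorem 1.1.** Under Assumption A, for every constant $C$ there is a constant $\epsilon>0$ such that no membership query algorithm running in time $O(S^C)$ learns size-$S$ unions of polytopes to error $\epsilon$ under the standard Gaussian distribution.

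In particular, no algorithm runs in time $\Psi(1/\epsilon)\cdot\mathrm{poly}(S)$, however fast the function $\Psi$ grows. The same holds for rectangles if the coordinates are correlated.

**Theorem 1.2.** Under Assumption A, for every constant $C$ there is a constant $\epsilon>0$ such that no membership query algorithm running in time $O(S^C)$ learns size-$S$ unions of axis-parallel rectangles to error $\epsilon$ under every Gaussian distribution. This holds even if the covariance matrix is known and has condition number $\mathrm{poly}(S)$.

We give two further applications. The first is a lower bound for improper agnostic learning with queries.

**Theorem 1.3.** Under Assumption A, no membership query algorithm agnostically learns a single size-$S$ polytope under the standard Gaussian distribution in time $\mathrm{poly}(S,1/\epsilon)$.

The second shows that the algorithm of [CKM21] has no analogue with one more hidden layer. Note that the constant $1/2$ has square loss at most $1/4$ on any $[0,1]$-valued target.

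**Theorem 1.4.** Under Assumption A, for every constant $\alpha>0$, no polynomial-time query algorithm learns $[0,1]$-valued ReLU networks with two hidden layers to square loss $1/4-\alpha$ under the standard Gaussian distribution.

We now outline the proofs. A local generator with $q^c$ outputs can be viewed as a function on $k$-tuples of seed positions. It is pseudorandom on a sparse set of tuples, but a learner with queries need not stay in that set.

We therefore color all tuples so that each color class is a safe set, and give each color its own seed. The color is almost as long as the tuple, so this gains little by itself. However, it shortens the input by a fraction $c/k$, while each seed access reads only the color and a fraction $1/k$ of the input.

We then repeat the construction on the colors. After about $k/a$ rounds, each access reads the final colors and a fraction $1/a$ of the original input. The final colors have relative length about $e^{-c/a}$. Both quantities can be made small, however $k$ depends on $c$.

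To pass to Gaussian space, we represent each input symbol by the position of the largest of $n$ Gaussians. With constant probability, every constraint on a few symbols is then expressed correctly by halfspaces. Further polytopes, which do not depend on the seed, cover all the points where this fails.

### 1.4 Organization

Section 2 gives definitions and a lemma that turns pseudorandomness into hardness of learning. Section 3 constructs the pseudorandom functions. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorems 1.3 and 1.4.

## 2 Preliminaries

### 2.1 The learning model

Let $f:\mathbb R^d\to[0,1]$ be a target and let $\mu$ be a distribution. The learner may draw examples $(x,f(x))$ with $x\sim\mu$, and may query $f$ at rational points of its choice. It outputs a hypothesis $h$ that can be evaluated in polynomial time without the oracles. We may assume that $h$ takes values in $[0,1]$.

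The *loss* of $h$ is $\mathbf E_\mu[(h-f)^2]$. In Boolean problems $h$ is $\{0,1\}$-valued, and the loss is the usual error. The learner must reach the required loss with probability at least $2/3$.

In *agnostic* learning, $f$ is an arbitrary Boolean function. The required error is $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of a concept in the class.

Gaussian samples are represented with polynomially many, and at least $S$, bits of precision. Rounding changes the probabilities of the geometric events below by exponentially small amounts, and we suppress it.

### 2.2 The functions we study

A *polytope* is an intersection of finitely many open or closed halfspaces, and need not be bounded. It is a *rectangle* if each halfspace involves one coordinate.

A union of polytopes has *size $S$* if the dimension, the number of polytopes and the number of halfspaces in each are at most $S$. A ReLU network has size $S$ if the dimension, the number of neurons and the magnitude of every weight and bias are at most $S$. Its output unit is linear. All coefficients in our constructions are rationals with $O(\log S)$ bits.

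We also use a discrete domain $[n]^L$, where $[n]=\{0,\dots,n-1\}$.

**Definition 2.1.** A *pattern of width $w$* is a pair $\pi=(I,\tau)$ with $I\subseteq[L]$, $|I|=w$ and $\tau\in[n]^I$. A string $y\in[n]^L$ *matches* $\pi$ if $y_I=\tau$. A set $A\subseteq[n]^L$ is *$w$-local* if there is a list $\Pi_A$ of patterns of width $w$ such that $A$ consists of the strings that match none of them.

Any conjunction of conditions that each depend on at most $w$ coordinates defines a $w$-local set.

### 2.3 Additional tools: pseudorandom tables

A random string of length $\mathrm{poly}(n)$ is *pseudorandom* if every family of $\mathrm{poly}(n)$-size circuits distinguishes it from a uniform string with advantage $n^{-\omega(1)}$. A random function on a domain of size $\mathrm{poly}(n)$ is pseudorandom if its whole truth table is.

Our reductions can thus hold the entire table, while the learner has time to see only a small part of it.

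**Lemma 2.2.** Let $D=n^L$ for a constant $L\ge 1$, let $F:J\to\{0,1\}$ be pseudorandom, and let $\mu$ be samplable in time $\mathrm{poly}(n)$. Suppose that every table $F$, pseudorandom or not, determines a $[0,1]$-valued function $f_F$ with the following properties.

1. The value $f_F(x)$ can be computed by polynomial-size circuits from $x$ and one entry of $F$, whose index is efficiently computable from $x$.
2. There are fixed disjoint sets $G_j$, $j\in J$, such that $f_F=F(j)$ on $G_j$ and $\mu(G_j)\le 1/D$.

Put $p=\sum_j\mu(G_j)$. If a $\mathrm{poly}(n)$-time learner makes at most $Q$ oracle calls to $f_F$, then with probability $1-o(1)$ its hypothesis has loss at least
$$\kappa p-Q/D-3D^{-1/3}.$$
Here $\kappa=1/2$ for Boolean hypotheses and $\kappa=1/4$ in general.

*Proof.* We cut off the learner and its hypothesis at their resource bounds, so that they can be run on any table.

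First let $F$ be uniform. Condition on the learner's coins, the example points and the at most $Q$ entries used by the oracles. This fixes $h$ and leaves the other entries independent and uniform. For each unused $j$ let
$$Y_j=\int_{G_j}(h-F(j))^2\,d\mu .$$
These variables are independent, with $0\le Y_j\le\mu(G_j)$ and $\mathbf E Y_j\ge\kappa\mu(G_j)$. Their sum has mean at least $\kappa p-Q/D$ and variance at most $\sum_j\mu(G_j)^2\le1/D$. By Chebyshev's inequality, the loss is at least $\kappa p-Q/D-D^{-1/3}$ with probability $1-o(1)$.

Now consider the following test on a table. It simulates the learner and estimates the loss from $D$ fresh samples. It accepts if the estimate is below $\kappa p-Q/D-2D^{-1/3}$. The estimate is within $D^{-1/3}/2$ of the loss with probability $1-o(1)$, so the test accepts a uniform table with probability $o(1)$.

The test has polynomial size, so it also accepts a pseudorandom table with probability $o(1)$. This gives the lemma. ∎

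## 3 Pseudorandom Unions of Local Sets

The goal of this section is the following theorem.

**Theorem 3.1.** Under Assumption A, for every integer $a\ge2$ there are constants $w\ge2$ and $B$ with the following property. Put $L=aw$ and $N=n^w$. There is a pseudorandom function $F:[n]^L\to\{0,1\}$, defined for all large $n$, such that $F^{-1}(1)$ is always a disjoint union of at most $BN$ sets that are $w$-local.

The table of $F$ has $N^a$ entries, while there are only $O(N)$ sets and $O(N)$ patterns of width $w$. We will choose $a$ larger than the exponent of the learner.

As in [GGM86, NR99], we use the outputs of one generator as seeds for another. The new point is to arrange this so that every access to the final seed reads few input symbols.

We first put the generator in a convenient form.

**Lemma 3.2.** Under Assumption A, for every integer $c\ge1$ there is a constant $k>c$ such that the following holds for all large $q$. There are a predicate $P_q:\{0,1\}^k\to\{0,1\}$ and a set $\mathcal E_q\subseteq[q]^k$ with $|\mathcal E_q|\ge q^{c+1}$ for which
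$$\big(P_q(X_1(e_1),\dots,X_k(e_k))\big)_{e\in\mathcal E_q}\tag{1}$$
is pseudorandom when $X_1,\dots,X_k:[q]\to\{0,1\}$ are independent and uniform.

*Proof.* Compose the generator with itself a constant number of times. This gives a pseudorandom generator with at least $q^{c+2}$ outputs and some constant locality $k$. By adding dummy inputs, write each output as a predicate applied to an ordered tuple of exactly $k$ distinct seed positions.

Assign each seed position to one of $k$ parts at random. With probability $k^{-k}$, a given output has its $i$-th position in part $i$ for every $i$. Fix an assignment for which at least a $k^{-k}$ fraction of the outputs have this property. Among these, keep the outputs that use the most common predicate $P_q$. At least $k^{-k}2^{-2^k}q^{c+2}\ge q^{c+1}$ outputs remain.

For large $q$ their tuples are distinct, since two identical outputs would contradict pseudorandomness. Let $\mathcal E_q$ be the set of these tuples. Then $q^k\ge q^{c+1}$, so $k>c$.

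Finally, give each seed position $j$ in part $i$ the value $X_i(j)$. This seed is uniform, and (1) is a substring of the generator's output on it. ∎

The next lemma extends the generator from $\mathcal E_q$ to all tuples.

**Lemma 3.3 (Replacement).** Let $c$, $k$ and $P_q$ be as in Lemma 3.2. For all large $q$ there is a coloring $\chi_q:[q]^k\to[q^{k-c}]$ with the following property. Let $\Omega$ be any set of size $\mathrm{poly}(q)$, and let
$$R_1,\dots,R_k:[q]\times[q^{k-c}]\times\Omega\to\{0,1\}$$
be independent uniform functions. Then the function on $[q]^k\times\Omega$ given by
$$(y,\omega)\longmapsto P_q\big(R_1(y_1,\chi_q(y),\omega),\dots,R_k(y_k,\chi_q(y),\omega)\big)\tag{2}$$
is pseudorandom.

*Proof.* Identify $[q]$ with $\mathbb Z_q$, and choose independent uniform shifts $s_z\in\mathbb Z_q^k$ for $z\in[q^{k-c}]$. A fixed $y$ lies in none of the sets $\mathcal E_q+s_z$ with probability at most
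$$(1-q^{c+1-k})^{q^{k-c}}\le e^{-q}.$$
Since $q^ke^{-q}<1$, we can fix shifts for which these sets cover $[q]^k$. Let $\chi_q(y)$ be the first $z$ with $y\in\mathcal E_q+s_z$.

Divide the table of (2) into blocks according to $(z,\omega)=(\chi_q(y),\omega)$. Different blocks use disjoint entries of the $R_i$, so they are independent.

Within one block put $X_i(j)=R_i(j+s_{z,i},z,\omega)$. These functions are independent and uniform, and the entry at $y$ is the entry of (1) at $e=y-s_z$. Each block is therefore distributed as a fixed substring of (1).

There are $\mathrm{poly}(q)$ blocks. Replacing them by uniform strings one at a time proves the lemma. ∎

**Proof of Theorem 3.1.** Let $c=2a^2$, and take $k>c$ from Lemma 3.2. Put
$$t=\lfloor k/a\rfloor,\qquad w=k^t,\qquad L=aw .$$
Then $t\ge k/(2a)$ and $w\ge2$.

*The forest.* Take $a$ complete $k$-ary trees of height $t$, and identify their $L$ leaves with the coordinates of $y\in[n]^L$. Put $q_\ell=n^{(k-c)^\ell}$, so that $q_0=n$ and $q_{\ell+1}=q_\ell^{k-c}$.

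Each node $v$ of height $\ell$ receives a label $z_v(y)\in[q_\ell]$. A leaf is labeled by its coordinate of $y$. An internal node of height $\ell$ with children $v(1),\dots,v(k)$ is labeled by
$$z_v=\chi_{q_{\ell-1}}\big(z_{v(1)},\dots,z_{v(k)}\big).$$
Thus $z_v$ depends only on the leaves below $v$.

*The hybrids.* List the internal nodes as $v_1,\dots,v_T$, with children before parents. Let $U_0$ be the set of leaves. Obtain $U_j$ from $U_{j-1}$ by replacing the $k$ children of $v_j$ with $v_j$. Then $U_T$ is the set of roots.

We define random functions $F_0,\dots,F_T$ of the form
$$F_j(y)=\phi_j\Big(\big(R_\iota\big(z_{v_1(\iota_1)},\dots,z_{v_j(\iota_j)};\,(z_u)_{u\in U_j}\big)\big)_{\iota\in\{1,\dots,k\}^j}\Big).\tag{3}$$
Here $\phi_j$ is a fixed Boolean function of $k^j$ bits. The $R_\iota$ are independent uniform Boolean functions, each defined on the full product of the alphabets of its arguments.

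For $j=0$ let $\phi_0$ be the identity, so that $F_0$ is a uniform function on $[n]^L$.

To pass from $F_{j-1}$ to $F_j$, let $[q]$ be the alphabet of the children of $v_j$. These children all lie in $U_{j-1}$. View each $R_\iota$ as a function on $[q]^k\times\Omega$, where the first factor holds their labels and $\Omega$ holds all the other arguments. Replace each $R_\iota$, independently, by the function (2), built from new tables $R_{(\iota,1)},\dots,R_{(\iota,k)}$.

The table $R_{(\iota,i)}$ then reads the label of $v_j(i)$, the color $z_{v_j}$, and the arguments in $\Omega$. So the result again has the form (3), with $\phi_j$ obtained by composing $\phi_{j-1}$ with copies of $P_q$.

The truth table of (3) is computed from the tables $R_\iota$ by a circuit of size $\mathrm{poly}(n)$. Also $n\le q\le\mathrm{poly}(n)$ and $|\Omega|\le\mathrm{poly}(n)$. By Lemma 3.3, each replacement changes the acceptance probability of any polynomial-size test by a negligible amount. The total number of replacements is constant, so $F:=F_T$ is pseudorandom.

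*Few root labels.* The vector $z$ of root labels takes at most $q_t^{\,a}=n^{a(k-c)^t}$ values. We have
$$a(k-c)^t=aw\,(1-c/k)^t\le aw\,e^{-ct/k}\le aw\,e^{-a}\le w .$$
So $z$ takes at most $N$ values.

*Locality.* Fix $\iota\in\{1,\dots,k\}^T$, which selects one child of every internal node. For each height $\ell\in\{1,\dots,t\}$, the selected children of the nodes of height $\ell$ have exactly $L/k$ leaves below them. Hence all the selected labels together depend on at most
$$tL/k\le L/a=w$$
coordinates of $y$. Each root label also depends on at most $w$ coordinates.

For a value $z$ of the root labels and a vector $\beta\in\phi_T^{-1}(1)$, let $A_{z,\beta}$ be the set of strings $y$ such that:

- each of the $a$ roots has the label prescribed by $z$; and
- for every $\iota$, we have $R_\iota\big(z_{v_1(\iota_1)}(y),\dots,z_{v_T(\iota_T)}(y);\,z\big)=\beta_\iota$.

In the second condition $z$ is a constant. Every condition therefore depends on at most $w$ coordinates, and $A_{z,\beta}$ is $w$-local.

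These sets are disjoint, and by (3) their union is $F^{-1}(1)$. There are at most $BN$ of them, where $B=2^{k^T}$ does not depend on $n$. ∎

**Remark 3.4.** When $n$ is a power of two, $F$ is a function of $m=L\log_2 n$ bits computed by a depth-three circuit with $O(2^{m/a})$ gates. Pseudorandom functions with depth-three circuits of subexponential size also follow from Valiant's depth reduction [Val77], if one assumes exponentially secure pseudorandom functions of linear size and logarithmic depth. See [BIPSW18] for candidates. Theorem 3.1 needs only polynomial security.

## 4 Hardness of Learning Unions of Polytopes and Rectangles

### 4.1 Setting the stage

For the rest of the paper, $a$ is a constant and $w$, $L$, $B$, $N$ and $F$ are as in Theorem 3.1. We put $D=n^L=N^a$ and write $\mathcal A$ for the family of local sets that partition $F^{-1}(1)$. Implied constants may depend on $a$.

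Let $\mathcal P$ be the set of all patterns of width $1$ or $w$. Its size is $Ln+\binom Lw N=O(N)$. Define $\mathrm{enc}(y)\in\{0,1\}^{\mathcal P}$ by setting $\mathrm{enc}(y)_\pi=1$ exactly when $y$ matches $\pi$. For any table $F$ put
$$g_F(b)=\begin{cases}F(y)&\text{if } b=\mathrm{enc}(y)\text{ for some } y,\\ 1&\text{otherwise.}\end{cases}$$
The device of making a DNF formula true on all ill-formed inputs comes from [AK95]. Indicator encodings of seed positions are also used in [DV21].

**Lemma 4.1.** For $F$ as in Theorem 3.1, the function $g_F$ is a DNF formula with $O(N)$ terms.

*Proof.* Write $b_{l,\sigma}$ for the variable of the width-one pattern "$y_l=\sigma$". Take the following terms:

1. $\bigwedge_\sigma\neg b_{l,\sigma}$, for each $l$;
2. $b_{l,\sigma}\wedge b_{l,\sigma'}$, for each $l$ and $\sigma\ne\sigma'$;
3. $b_\pi\wedge\neg b_{l,\tau_l}$, for each $\pi=(I,\tau)$ of width $w$ and each $l\in I$;
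4. $\neg b_\pi\wedge\bigwedge_{l\in I}b_{l,\tau_l}$, for each $\pi=(I,\tau)$ of width $w$;
5. $\bigwedge_{\pi\in\Pi_A}\neg b_\pi$, for each $A\in\mathcal A$.

The terms of the first two kinds are all false exactly when the width-one variables encode a string $y$. Given this, the terms of the next two kinds are all false exactly when $b=\mathrm{enc}(y)$. At $\mathrm{enc}(y)$, the term for $A$ is true exactly when $y\in A$. So the formula computes $g_F$.

Since $n^2\le N$, it has $O(N)$ terms. ∎

### 4.2 Gaussian points give valid encodings with constant probability

Let $\bar\Phi$ be the upper tail of the standard Gaussian, and let $\theta$ be the multiple of $1/n$ nearest to $\bar\Phi^{-1}(1/n)$. The estimate $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ gives $\theta\sim\sqrt{2\ln n}$ and
$$n\,\bar\Phi(\theta+r/\theta)\to e^{-r}\qquad\text{for every fixed real } r.\tag{4}$$

For an array $x\in\mathbb R^{L\times n}$ and a pattern $\pi=(I,\tau)\in\mathcal P$, define
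$$u_\pi(x)=\frac1{|I|}\sum_{l\in I}x_{l,\tau_l}.$$
For $u\in\mathbb R^{\mathcal P}$ define $b(u)\in\{0,1\}^{\mathcal P}$ by $b(u)_\pi=\mathbf 1[u_\pi\ge\theta]$.

**Lemma 4.2.** Let $x\in\mathbb R^{L\times n}$ and $\xi\in\mathbb R^{\mathcal P}$ be independent standard Gaussians, and let $u$ be either $u(x)$ or $u(x)+\xi/n$. Then the $D$ events $\{b(u)=\mathrm{enc}(y)\}$ are disjoint and equally likely. For large $n$ their total probability is at least a constant $p_0=p_0(a)>0$.

*Proof.* The events are disjoint because $\mathrm{enc}$ is injective. Permuting the symbols separately in each row permutes the patterns and preserves the distribution of $u$. These permutations act transitively on $[n]^L$, so the events are equally likely.

Put $\eta=1/\theta$. Call a row of $x$ *good* if one entry lies in $[\theta+\eta,\theta+2\eta]$ and all the others are at most $\theta-3w\eta$. By (4), a row is good with probability
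$$n\big(\bar\Phi(\theta+\eta)-\bar\Phi(\theta+2\eta)\big)\big(1-\bar\Phi(\theta-3w\eta)\big)^{n-1}\;\longrightarrow\;\lambda:=(e^{-1}-e^{-2})\exp(-e^{3w}).$$

Suppose all rows are good, and let $y_l$ be the position of the largest entry in row $l$. If $y$ matches $\pi$, then $u_\pi(x)\ge\theta+\eta$. If $y$ does not match a pattern $\pi$ of width $j\le w$, then
$$u_\pi(x)\le\theta+\frac{2(j-1)-3w}{j}\,\eta\le\theta-\eta .$$
So $b(u(x))=\mathrm{enc}(y)$.

With probability $1-o(1)$ every $|\xi_\pi|/n$ is less than $\eta$, and then adding $\xi/n$ changes no bit. We may therefore take $p_0=\lambda^L/2$. ∎

### 4.3 The lower bounds

**Proof of Theorem 1.1.** We may assume that $C$ is a positive integer. Take $a=C+1$ and $\epsilon=p_0/4$. On $\mathbb R^{L\times n}$ define
$$f_F(x)=g_F(b(u(x))).$$
Each literal of the formula in Lemma 4.1 becomes a halfspace in $x$. So for $F$ as in Theorem 3.1, $f_F$ is a union of polytopes of size $S=O(N)$.

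For an arbitrary table $F$, we compute $f_F(x)$ by testing whether $b(u(x))$ is an encoding, and reading one entry of $F$ if it is. Let
$$G_y=\{x: b(u(x))=\mathrm{enc}(y)\}.$$
By Lemma 4.2 these sets satisfy the hypotheses of Lemma 2.2, with $p\ge p_0$.

A learner running in time $O(S^C)$ makes $Q=O(N^C)=o(D)$ oracle calls. By Lemma 2.2 its error is at least $p_0/2-o(1)>\epsilon$ with probability $1-o(1)$. This contradicts success with probability $2/3$ on every target. ∎

**Proof of Theorem 1.2.** Take the same $a$ and $\epsilon$. The domain is now $\mathbb R^{\mathcal P}$, and $\mu$ is the distribution of $u(x)+\xi/n$. This is a centered Gaussian that does not depend on $F$. Each $u_\pi(x)$ has variance at most $1$, so the eigenvalues of its covariance matrix lie between $n^{-2}$ and $|\mathcal P|+1$.

The target is $u\mapsto g_F(b(u))$. Each literal compares one coordinate with $\theta$, so by Lemma 4.1 the target is a union of rectangles of size $O(N)$.

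For any table, a query at any point of $\mathbb R^{\mathcal P}$ is answered from at most one entry. Lemmas 4.2 and 2.2 apply to the sets $\{u:b(u)=\mathrm{enc}(y)\}$ and give the same contradiction. ∎

The same proof applies to the Boolean formula $g_F$ under the distribution of $b(u)$. Thus, under Assumption A, Jackson's theorem does not extend to attributes obtained by thresholding correlated Gaussians.

## 5 Applications to Agnostic Learning and Neural Networks

In this section $y(x)\in[n]^L$ lists the positions of the row maxima of $x\in\mathbb R^{L\times n}$, with ties broken by any fixed rule. For Gaussian $x$, the string $y(x)$ is uniform.

### 5.1 Agnostically learning one polytope

One of the polytopes from Section 4 has noticeable correlation with $F$. To use this, we make the labels unpredictable outside the sets $G_y$ as well.

**Proof of Theorem 1.3.** Suppose a learner runs in time $O((S/\epsilon)^C)$ for a positive integer $C$. Take $a=2C+2$, so that $D^{-1/3}\le N^{-4/3}$.

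Let $F$ and $F'$ be independent copies of the function in Theorem 3.1. Their concatenated table is pseudorandom. Let the sets $G_y$ be as in the proof of Theorem 1.1. Let $G$ be their union, and let $p_G\ge p_0$ be its Gaussian measure. Label a pair $(x,x')$ of $L\times n$ arrays by
$$f(x,x')=\begin{cases}F(y)&\text{if }x\in G_y,\\ F'(y(x'))&\text{if }x\notin G.\end{cases}$$

We first bound $\mathrm{opt}$. With probability $1-o(1)$, the fraction of ones in each table is within $D^{-1/3}$ of $1/2$. Indeed, this holds for uniform tables and can be tested efficiently. In that case some $A\in\mathcal A$ has $|A|\ge D/(3BN)$.

Consider the polytope
$$K_A=\{(x,x'): u_\pi(x)<\theta\text{ for all }\pi\in\Pi_A\},$$
which has size $O(N)$. For $x\in G_y$, it contains $(x,x')$ exactly when $y\in A$. Since $A\subseteq F^{-1}(1)$, its error conditioned on $x\in G$ is
$$\frac{|F^{-1}(1)|-|A|}{D}\le\frac12+D^{-1/3}-\frac1{3BN}.$$
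Membership in $K_A$ does not depend on $x'$, so its error conditioned on $x\notin G$ is at most $1/2+D^{-1/3}$. For large $n$ this gives
$$\mathrm{opt}\le\frac12+D^{-1/3}-\frac{p_G}{3BN}\le\frac12-\frac{p_0}{4BN}.$$

Run the learner with $\epsilon=p_0/(8BN)$. With probability at least $2/3-o(1)$ its error is at most $1/2-\epsilon$.

On the other hand, it makes $Q=O(N^{2C})$ oracle calls. Apply Lemma 2.2 to the concatenated table, with the sets $\{x\in G_y\}$ and $\{x\notin G,\ y(x')=y'\}$. Each has measure at most $1/D$, and their total measure is $1$. With probability $1-o(1)$ the error is therefore at least
$$\frac12-O(N^{-2})-3N^{-4/3}>\frac12-\epsilon,$$
a contradiction. ∎

### 5.2 Networks with two hidden layers

A network is continuous, so it must vanish near the points where $y(x)$ changes, and it must do so without revealing more than one entry of $F$. Masking of this kind is used in [DV21, CGKM22]. In our construction each second-layer neuron performs the masking and tests a local set at the same time.

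**Lemma 5.1.** There is an efficiently computable function $W:\mathbb R^{L\times n}\to[0,1]$, not depending on $F$, with the following properties.

1. $W$ is invariant under permutations within rows, and $W(x)=1$ with Gaussian probability $1-o(1)$.
2. For every $F$ as in Theorem 3.1, the function $W(x)F(y(x))$ is computed exactly by a ReLU network with two hidden layers and size $O(N^2)$.

*Proof.* Write $[r]_+=\max(r,0)$, and in this proof put $\eta=1/(2\lceil\ln n\rceil)$. Let
$$\psi(r)=\eta^{-2}\big([r]_+-[r-\eta^2]_+-[r-\eta+\eta^2]_++[r-\eta]_+\big).$$
This function takes values in $[0,1]$, vanishes outside $(0,\eta)$, and equals $1$ on $[\eta^2,\eta-\eta^2]$.

*A grid of thresholds.* The open $\eta^2$-neighborhoods of the grids $2j\eta^2+\eta\mathbb Z$, for $0\le j<1/(2\eta)$, are disjoint. So for one of these grids, the maximum of $n$ standard Gaussians lies in its neighborhood with probability at most $2\eta$. Let $\Gamma$ be the part of that grid in $[0,\ln n]$. Then $|\Gamma|=O(\log^2n)$.

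*The first layer.* For $\gamma\in\Gamma^L$ write $\delta_{l,\sigma}=x_{l,\sigma}-\gamma_l$, and define
$$H_\gamma=\sum_{l,\sigma}\psi(\delta_{l,\sigma})-(L-1)-Ln\sum_l\sum_{\sigma<\sigma'}\Big[3+\frac{\delta_{l,\sigma}+\delta_{l,\sigma'}}{w\eta}\Big]_+ .$$
For each pattern $\pi=(I,\tau)$ of width $w$, define
$$Z_{\gamma,\pi}=\Big[1+\frac1\eta\sum_{l\in I}\delta_{l,\tau_l}\Big]_+ .$$
Both are affine combinations of first-layer neurons.

Suppose that $H_\gamma(x)>0$. No row has two entries with $\delta_{l,\sigma}\ge-w\eta$. Such a pair would subtract at least $Ln$, while the first sum is at most $Ln$.

Each row therefore contributes at most $1$ to the first sum, and $H_\gamma\le1$. Since that sum exceeds $L-1$, every row contributes a positive amount. Thus, with $y=y(x)$,
$$0<\delta_{l,y_l}<\eta\quad\text{and}\quad\delta_{l,\sigma}<-w\eta\qquad\text{for all } l\text{ and all }\sigma\ne y_l.\tag{5}$$

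If $y$ matches $\pi$, then (5) gives $Z_{\gamma,\pi}>1$. Otherwise the sum in $Z_{\gamma,\pi}$ is less than $(w-1)\eta-w\eta=-\eta$, so $Z_{\gamma,\pi}=0$.

*The second layer.* It follows that for every $x$ and every $A\in\mathcal A$,
$$\Big[H_\gamma-\sum_{\pi\in\Pi_A}Z_{\gamma,\pi}\Big]_+=[H_\gamma]_+\cdot\mathbf 1[y(x)\in A].\tag{6}$$
We have just verified this when $H_\gamma>0$, and both sides vanish when $H_\gamma\le0$.

The left side of (6) is one second-layer neuron. Let the output be the sum of these neurons over all $\gamma$ and $A$. The sets in $\mathcal A$ partition $F^{-1}(1)$, so the output is $W(x)F(y(x))$, where
$$W=\sum_{\gamma\in\Gamma^L}[H_\gamma]_+ .$$
Condition (5) determines $\gamma$ from $x$. Hence at most one summand is positive, and $0\le W\le1$.

The network has $O(N|\Gamma|^L)=O(N^2)$ neurons, and its weights and biases are $O(n)$ in magnitude. The invariance of $W$ is clear from its definition.

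*The mask is almost always one.* We use a standard fact about extreme values [LLR83]. The gap between the two largest of $n$ standard Gaussians, multiplied by $\sqrt{2\ln n}$, converges in distribution to an exponential variable.

Since $\eta\sqrt{\ln n}\to0$, with probability $1-o(1)$ every row has the following three properties:

- its maximum lies in $[1,\ln n]$;
- its maximum is at distance at least $\eta^2$ from the chosen grid;
- its maximum exceeds every other entry by at least $(3w+2)\eta$.

In this case let $\gamma_l$ be the largest grid point below the maximum of row $l$. Each row contributes exactly $1$ to the first sum in $H_\gamma$. Every pair in a row satisfies
$$\delta_{l,\sigma}+\delta_{l,\sigma'}\le2\eta-(3w+2)\eta=-3w\eta,$$
so the last sum in $H_\gamma$ vanishes. Hence $H_\gamma=1$ and $W=1$. ∎

**Proof of Theorem 1.4.** Suppose a learner runs in time $O(S^C)$ for a positive integer $C$, and take $a=2C+1$. Use the targets $f_F(x)=W(x)F(y(x))$ of Lemma 5.1. They have size $O(N^2)$, so the learner makes $o(D)$ oracle calls.

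The sets $\{x:W(x)=1,\ y(x)=y\}$ are disjoint and have equal measure, and their total measure is $1-o(1)$. By Lemma 2.2 the loss is at least $1/4-o(1)$ with probability $1-o(1)$. ∎

## 6 Conclusions and future work

Under Assumption A, membership queries do not suffice to learn unions of polytopes under the Gaussian distribution in polynomial time. Together with [CKM21], Theorem 1.4 also locates the depth at which query learning of ReLU networks under this distribution becomes hard.

Several quantitative questions remain. In Theorems 1.1 and 1.2 the accuracy $\epsilon$ depends on the exponent $C$. Can it be an absolute constant, as it is in Theorem 1.4? Theorem 1.3 uses inverse-polynomial accuracy, and we do not know whether one polytope can be learned agnostically with queries in time $\Psi(1/\epsilon)\cdot\mathrm{poly}(S)$. Finally, the polytopes in Section 4 overlap heavily. Our proof says nothing about unions of polytopes with disjoint interiors.

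## References

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.* 50, 1995.

[AK19] B. Applebaum and E. Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. FOCS 2019.

[AR16] B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. TCC 2016-B.

[Bau91] E. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Trans. Neural Networks* 2, 1991.

[BIPSW18] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai and D. Wu. Exploring crypto dark matter: new simple PRF candidates and their applications. TCC 2018.

[CGKM22] S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.

[CKM21] S. Chen, A. Klivans and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. NeurIPS 2021.

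[DG23] A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR 2023.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[DKKTZ24] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. FOCS 2024; arXiv:2312.16616.

[DKR23] I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.

[Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[GGM86] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM* 33, 1986.

[HK25] M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[IKOS08] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with constant computational overhead. STOC 2008.

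[Jac97] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Comput. Syst. Sci.* 55, 1997.

[JLS21] A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.

[Kha93] M. Kharitonov. Cryptographic hardness of distribution-specific learning. STOC 1993.

[KP98] S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica* 22, 1998.

[LLR83] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[NR99] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *J. Comput. Syst. Sci.* 58, 1999.

[Val77] L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.
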